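\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\Atld}{\widetilde{A}}
\newcommand{\Rhat}{\widehat{R}}
\newcommand{\Nhat}{\widehat{N}}
\newcommand{\ef}{\varepsilon_f}
\newcommand{\er}{\varepsilon_r}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dmax}{d_{\max}}
\newcommand{\dmin}{d_{\min}}

\begin{document}
\title{Mixed Precision Iterative Refinement for Weighted Least Squares with Weight-Independent Error Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph{Abstract}
Mixed precision iterative refinement can solve a least squares problem accurately while factorizing only in a low precision $u_f$. For the weighted problem $\min_x\|D^{1/2}(b-Ax)\|_2$, with $A\in\mathbb{R}^{m\times n}$ of full column rank and $D$ positive diagonal, Carson and Oktay bounded the condition number of a preconditioned augmented system in terms of $\theta=\max(1,\|D\|_2,\|D^{-1}\|_2)$, and asked for bounds that do not depend on $D$. We construct a left preconditioner for which their bound holds without $\theta$. It uses low precision QR factorizations with clipped weights, together with products with $A$ and $A^T$ whose number grows logarithmically with $\kappa_2(D)$. We then give a refinement algorithm whose convergence rate, forward error, and cost are bounded independently of $D$ in the standard floating point model. It suffices that $n^{1/4}mu_f\chi_A\|A\|_F$ and $u_r/u_f^4$ be below a small constant, where $\chi_A$ is the Stewart--Todd constant and $u_r$ is the precision of the refinement steps. Finally, we show that $\theta$ cannot be removed by a left preconditioner that sees only the rounded $A$, and we give a lower bound on the number of accurate products needed by deterministic methods.

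\section{Introduction}\label{sec:intro}
Let $A\in\mathbb{R}^{m\times n}$ have full column rank and let $D=\mathrm{diag}(d_1,\dots,d_m)$ have positive diagonal entries. We study the weighted least squares (WLS) problem
\begin{equation}\label{eq:wls}
\min_x\|D^{1/2}(b-Ax)\|_2
\end{equation}
with no restriction on the spread of the weights, which can be enormous in network problems and interior point methods. The solution is $x=A_D^\dagger b$, where $A_D^\dagger=(A^TDA)^{-1}A^TD$. Together with $y=D(b-Ax)$ it satisfies, for any $\alpha>0$,
\begin{equation}\label{eq:aug}
\Atld\begin{bmatrix}\alpha^{-1}y\\ x\end{bmatrix}=\begin{bmatrix}b\\0\end{bmatrix},
\qquad
\Atld=\begin{bmatrix}\alpha D^{-1}&A\\A^T&0\end{bmatrix}.
\end{equation}
Stewart \cite{stewart} and Todd \cite{todd} proved that $\chi_A=\sup_D\|A_D^\dagger\|_2$ is finite. One may therefore hope for error bounds in which $D$ does not appear.

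Such bounds are known in fixed precision. The direct methods of Vavasis \cite{vavasis} and of Hough and Vavasis \cite{hv} attain them by detecting linearly dependent rows; see also \cite{weiliu}. Their error bounds are proportional to the unit roundoff of the factorization, so an accurate solution requires an accurate factorization. Bobrovnikova and Vavasis \cite{bv} apply MINRES to an enlarged system built from layers of the weights.

Iterative refinement (IR) offers a way to factorize in a precision $u_f$ lower than the working precision $u$. Refinement of the augmented system goes back to Bj\"orck \cite{bjorck}, and was carried over to weighted problems in \cite{gulliksson}. Mixed precision versions are analyzed in \cite{chp,cd} for $D=I$, and in \cite{gms} for constrained and generalized problems. The work closest to ours is that of Carson and Oktay \cite{co}. They replace $A$ in $\Atld$ by its low precision QR factorization to get a preconditioner $M_l$, and derive the first order bound
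\begin{equation}\label{eq:old}
\kappa_\infty(M_l^{-1}\Atld)\lesssim\left(1+2m\sqrt n\,\rho\,\theta\,\tilde\gamma^f_{mn}\kappa_\infty(A)\right)^2 .
\end{equation}
Here $\theta=\max(1,\|D\|_2,\|D^{-1}\|_2)$, the constant $\tilde\gamma_{mn}^f$ is of order $mnu_f$, and $\rho=\|(Q^TDQ)^{-1}Q^TD\|_2$ for the orthonormal QR factor $Q$. We always evaluate $\rho$ at the exact factor of $A$, so that $\rho\le\|A\|_2\chi_A$. The forward error bound for their split preconditioner also depends on $D$, and they leave open the design of a method with weight-independent bounds.

We give such a method. Theorem~\ref{thm:prec} obtains \eqref{eq:old} without $\theta$, and without first order approximations, for a new preconditioner. Theorem~\ref{thm:layer} gives a forward error bound for a refinement algorithm, with all rounding errors included, under conditions on the precisions that can be met for all $D$ at once. The rows are sorted by weight, but there is no other pivoting, no rank decision, and no assumption of gaps between the weights. Unlike $M_l$, the new preconditioner uses products with $A$ itself. Section~\ref{sec:lower} shows that such products are needed.

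\section{Clipping-based approach}\label{sec:approach}
From now on $\|\cdot\|$ is the 2-norm. We sort the rows so that $d_1\ge\dots\ge d_m$, and scale $A$ by a power of two so that $1/2<\|A\|_F\le1$. We use the standard floating point model, without underflow or overflow, in precisions $u_r\le u\le u_f$, and the data are representable in precision $u_r$. The letter $c$ denotes absolute constants that may change from line to line, and $c_0>0$ is an absolute constant chosen small enough relative to them. We put $\er=mu_r$ and $\ef=cmu_f$, with the constant $c\geq 1$ fixed by \eqref{eq:qr} below, and assume $\sqrt n\,\ef\le c_0$.

We will also apply the analysis to leading blocks of rows of $A$. Unless full rank is mentioned, we therefore use only that $A$ has at most $m$ rows, $n\le m$, and $\|A\|_F\le 1$. Let $C=A^TDA$ and $A_D^\dagger=C^\dagger A^TD$, let $\Pi$ be the orthogonal projector onto the row space of $A$, and let $\chi\ge\max(1,\|A_D^\dagger\|)$. Then
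\begin{equation}\label{eq:basic}
CA_D^\dagger=A^TD,\qquad A_D^\dagger A=\Pi,\qquad
\|C^\dagger\|=\|A_D^\dagger D^{-1}(A_D^\dagger)^T\|\le\chi^2/\dmin .
\end{equation}

For $\mu>0$, let $D_\mu=\mathrm{diag}(\min(d_i,\mu))$ be the weights clipped at level $\mu$. Choose a power of two $\beta\ge2$ and a number $0<\delta\le n^{-1/2}$, and define
\[
\mu_k=\beta^{1-k}\dmax,\qquad \lambda_k=\delta^2\mu_k,\qquad C_k=A^TD_{\mu_k}A,\qquad N_k=C_k+\lambda_kI .
\]
With $K=1+\lfloor\log_\beta\kappa_2(D)\rfloor$ we have $\mu_{K+1}<\dmin\le\mu_K$. Algorithm~\ref{alg:sweep} approximates a solution of $Cz=g_0$ in $K$ stages. Each stage matrix satisfies $\delta^2I\preceq N_k/\mu_k\preceq2I$, whatever the weights are.

\begin{algorithm}[htbp]
\caption{$z=\mathrm{sweep}(g_0)$}\label{alg:sweep}
\begin{algorithmic}[1]
\For{$k=1:K$}
\State Find $z_k$ with $\|z_k-N_k^{-1}g_{k-1}\|\le\delta^2\|N_k^{-1}g_{k-1}\|$ \label{line:solve}
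\State $g_k=g_{k-1}-A^T(D_{\mu_k}(Az_k))$
\EndFor
\State $z=z_1+\dots+z_K$
\end{algorithmic}
\end{algorithm}

Without clipping, this is nonstationary iterated Tikhonov regularization \cite{hg}. Replacing very large weights by moderate ones is the idea of the method of weighting \cite{vanloan}, and regularizing both blocks of a saddle point system is familiar from the proximal method of multipliers \cite{rockafellar}. What we add is to lower the clipping level and the shift together, and to control the resulting error by $\chi$ alone.

The solves in line~\ref{line:solve} are preconditioned in low precision. Let $\hat\delta=\max(\delta,8\ef)$ and
\[
B_k=\begin{bmatrix}\hat\delta I\\ (D_{\mu_k}/\mu_k)^{1/2}A\end{bmatrix},\qquad \|B_k\|_F\le\sqrt2 .
\]
We discard the rows with $d_i<u_f^2\mu_k$, which have total Frobenius norm at most $u_f$. We then compute the triangular factor $\Rhat_k$ in precision $u_f$ by Givens rotations, one row at a time. For a matrix with $O(m)$ rows, the computed Givens factor is the exact factor of a matrix whose columns are perturbed by relative amounts $O(mu_f)$ \cite[Thm.~19.10]{higham}. Counting the discarded rows and the rounding of $B_k$ as part of the perturbation,
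\begin{equation}\label{eq:qr}
\Rhat_k^T\Rhat_k=(B_k+\Delta B_k)^T(B_k+\Delta B_k),\qquad\|\Delta B_k\|\le\ef .
\end{equation}
The rows with $d_i\ge\mu_k$ come first and are unscaled, so a single pass over $A$ handles them for all $k$. Apart from this pass, row $i$ is processed only when $d_i<\mu_k\le d_i/u_f^2$. All the factors together thus cost $O(mn^2(1+\log_\beta u_f^{-2}))$ operations, regardless of $K$.

Put $\Nhat_k=\mu_k\Rhat_k^T\Rhat_k$ and $\sigma=\ef/\hat\delta\le1/8$. We have $\|\Delta B_kz\|\le\sigma\|B_kz\|$ for all $z$, and $(\delta/\hat\delta)^2B_k^TB_k\preceq N_k/\mu_k\preceq B_k^TB_k$. Hence the spectrum satisfies
\begin{equation}\label{eq:spec}
\mathrm{sp}(\Nhat_k^{-1}N_k)\subset\left[(\delta/\hat\delta)^2(1+\sigma)^{-2},\,(1-\sigma)^{-2}\right].
\end{equation}
On an interval with endpoint ratio $\kappa$, $J$ steps of preconditioned Chebyshev iteration multiply the energy norm of the error by at most $2((\sqrt\kappa-1)/(\sqrt\kappa+1))^J$ \cite[Secs.~6.11 and 12.3]{saad}. Starting from zero, a reduction by $\delta^3/\sqrt2$ suffices for line~\ref{line:solve}. In exact arithmetic this takes $O((\hat\delta/\delta)\log(2/\delta))$ steps, and $z_k$ is then a linear function of $g_{k-1}$.

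\section{Left Clipped QR Preconditioner}\label{sec:prec}
We first measure the effect of clipping on a single stage. For $\mu,\lambda>0$ and any $g$, let
\[
z=(A^TD_\mu A+\lambda I)^{-1}g,\qquad f=(I-D^{-1}D_\mu)Az,\qquad S=(C+\lambda I)^{-1}.
\]
Then $z=Sg+SA^TDf$. Since $\|SA^TD\|=\|SCA_D^\dagger\|\le\chi$ and $D^{1/2}ASA^TD^{1/2}\preceq I$,
\[
f^TDAz\le\chi\|f\|\|g\|+f^TDf .
\]
On the other hand, $f_i=0$ if $d_i\le\mu$ and $f_i=(1-\mu/d_i)(Az)_i$ otherwise. This gives $f^TDAz-f^TDf=f^TD_\mu Az\ge\mu\|f\|^2$, and so
\begin{equation}\label{eq:key}
\|(I-D^{-1}D_\mu)Az\|\le\chi\|g\|/\mu .
\end{equation}
The sizes of the clipped weights do not enter this bound.

We now bound the error of a whole sweep. Let
\begin{equation}\label{eq:eta}
\zeta=\beta\chi^2\delta^2,\qquad\eta=6\sqrt n\,\zeta,\qquad\text{and assume }\eta\le1/2 .
\end{equation}
To cover rounding errors later, we allow arbitrary perturbations $h_k$:
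\[
g_0=Ce+h_0\ \text{ with }\ \Pi e=e,\qquad g_k=g_{k-1}-C_kz_k+h_k,\qquad
h=\frac1{\delta^2\dmin}\sum_{k=0}^K\|h_k\| .
\]
Write $z_k^*=N_k^{-1}g_{k-1}$, $a_k=\|z_k^*\|$, and $\xi_k=z_k-z_k^*$, so that $\|\xi_k\|\le\delta^2a_k$. Define
\[
T_k=A_D^\dagger(I-D^{-1}D_{\mu_k})A,\qquad t_1=0,\qquad t_k=\chi^2\|g_{k-1}\|/\mu_k\quad(2\le k\le K+1),
\]
and put $a=\sum_{k\le K}a_k$ and $t=\sum_{k\le K+1}t_k$. By \eqref{eq:basic}, \eqref{eq:key}, and $T_1=0$,
\[
C_k=C(I-T_k),\qquad\|T_k\|\le\chi,\qquad\|T_kz_k^*\|\le t_k .
\]
Substituting $g_{k-1}=N_kz_k^*$ in the recurrence gives
\begin{equation}\label{eq:gk}
g_k=\lambda_kz_k^*-C_k\xi_k+h_k .
\end{equation}
As $\|C_k\|\le\mu_k$, we get $\|g_k\|\le2\lambda_ka_k+\|h_k\|$. Thus $t_{k+1}\le\zeta(2a_k+\|h_k\|/\lambda_k)$, and
\begin{equation}\label{eq:t}
t\le\zeta(2a+h).
\end{equation}

Next we need a bound on $a$ that does not grow with $K$. Let $S_k=(C+\lambda_kI)^{-1}$ and $F_k=\lambda_kS_k=I-S_kC$. Since $N_k=S_k^{-1}-CT_k$,
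\begin{equation}\label{eq:zk}
z_k^*=S_kg_{k-1}+(I-F_k)T_kz_k^* .
\end{equation}
Inserting this in \eqref{eq:gk} and using $\lambda_k(I-F_k)=CF_k$, we find
\[
g_k=F_kg_{k-1}+Cq_k+h_k,\qquad q_k=F_kT_kz_k^*-(I-T_k)\xi_k ,
\]
where $\|q_k\|\le t_k+(1+\chi)\delta^2a_k\le t_k+\zeta a_k$. With $q_0=e$, it follows that
\[
S_kg_{k-1}=\sum_{j=0}^{k-1}(I-F_k)F_{k-1}\cdots F_{j+1}q_j+\sum_{j=0}^{k-1}S_kF_{k-1}\cdots F_{j+1}h_j .
\]
In an orthonormal eigenbasis of $C$, the matrices $(I-F_k)F_{k-1}\cdots F_{j+1}$ are diagonal and nonnegative. Their sum over $k>j$ telescopes to $I-F_K\cdots F_{j+1}\preceq I$. Passing to the 1-norm in this basis gives
\[
\sum_{k>j}\|(I-F_k)F_{k-1}\cdots F_{j+1}q_j\|\le\sqrt n\,\|q_j\| .
\]
Also $\sum_k\|S_k\|\le2/\lambda_K\le2/(\delta^2\dmin)$. Summing \eqref{eq:zk} in norm, we obtain
\[
a\le t+\sqrt n\,(\|e\|+t+\zeta a)+2h .
\]
By \eqref{eq:t} and $\sqrt n\,\zeta\le1/12$, the right side is at most $\sqrt n\|e\|+\frac5{12}a+\frac{13}6h$. Therefore
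\begin{equation}\label{eq:a}
a\le2\sqrt n\,\|e\|+4h .
\end{equation}
Finally, summing the recurrence for $g_k$ and applying $C^\dagger$ yields
\[
\Pi z-e=\sum_{k=1}^KT_kz_k-C^\dagger g_K+C^\dagger\sum_{k=0}^Kh_k .
\]
Here $\|T_kz_k\|\le t_k+\zeta a_k/2$, and by \eqref{eq:basic} the last two terms have norms at most $t_{K+1}$ and $\zeta h/2$. With \eqref{eq:t} and \eqref{eq:a},
\begin{equation}\label{eq:sweep}
\|\Pi z-e\|\le t+\tfrac12\zeta(a+h)\le\zeta\left(5\sqrt n\,\|e\|+12h\right).
\end{equation}

We can now define the preconditioner. Let $A$ have full rank, and let $Z$ be the matrix of the map $g_0\mapsto z$ when the Chebyshev solves use the computed factors $\Rhat_k$ and are otherwise exact. By \eqref{eq:sweep} with $h=0$, the matrix $G=I-ZC$ has $\|G\|\le\eta$. Take $\alpha=\dmax$ and set
\begin{equation}\label{eq:M}
M_c^{-1}\begin{bmatrix}f\\g\end{bmatrix}=\begin{bmatrix}\alpha^{-1}D(f-Az)\\z\end{bmatrix},\qquad z=Z(A^TDf-\alpha g).
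\end{equation}
Multiplying out, with $G'=G(I-G)^{-1}$,
\[
M_c^{-1}\Atld=I+\begin{bmatrix}0&\alpha^{-1}DAG\\0&-G\end{bmatrix},\qquad
(M_c^{-1}\Atld)^{-1}=I-\begin{bmatrix}0&\alpha^{-1}DAG'\\0&-G'\end{bmatrix}.
\]
Each row of the two block matrices has at most $n$ nonzero entries and 2-norm at most $2\eta$. Hence $\kappa_\infty(M_c^{-1}\Atld)\le(1+2\sqrt n\,\eta)^2$.

It remains to choose the parameters. If $A=QR$, then $A_D^\dagger=R^{-1}(Q^TDQ)^{-1}Q^TD$, so we may take $\chi=\rho\|A^\dagger\|\le2\sqrt{mn}\,\rho\kappa_\infty(A)$. Let $\psi=40n^{1/4}\ef\chi$, $\beta=2$, and $\delta=8\ef/\max(1,\psi)$. Then $\eta=\frac{12}{25}\min(1,\psi)^2$, so \eqref{eq:eta} holds. Together with \eqref{eq:spec}, this proves the following.

\begin{theorem}\label{thm:prec}
Let $A$ have full column rank, with the conventions of Section~\ref{sec:approach}, and let $\psi=40n^{1/4}\ef\rho\|A^\dagger\|$. Choose $\alpha=\dmax$, $\beta=2$, and $\delta=8\ef/\max(1,\psi)$. For every positive diagonal $D$, the preconditioner \eqref{eq:M} satisfies
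\begin{equation}\label{eq:new}
\kappa_\infty(M_c^{-1}\Atld)\le\left(1+\sqrt n\min(1,\psi)^2\right)^2
\le\left(1+c\,m^{3/2}n^{5/4}u_f\,\rho\,\kappa_\infty(A)\right)^2,
\end{equation}
and each stage satisfies $\kappa_2(\Rhat_k^{-T}N_k\Rhat_k^{-1})\le2\max(1,\psi)^2$. The factors cost $O(mn^2\log(1/u_f))$ operations in precision $u_f$. Applying $M_c^{-1}$ takes
\[
O\big((1+\log\kappa_2(D))\max(1,\psi)\log(2/\delta)\big)
\]
triangular solves and products with $A$ or $A^T$.
\end{theorem}

Compared with \eqref{eq:old}, the factor $\theta$ has disappeared and the powers of $m$ and $n$ are smaller. When $\psi\le1$, the choice $\delta=8\ef$ does not involve $\rho$.

\section{Layered Iterative Refinement}\label{sec:ir}
If $M_c^{-1}$ is used as the correction solver in IR for \eqref{eq:aug}, the approximation to $y$ cancels from $A^TDf-\alpha g$. What remains is the iteration
\begin{equation}\label{eq:ir}
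x_0=0,\qquad x_{i+1}=x_i+\mathrm{sweep}\big(A^TD(b-Ax_i)\big).
\end{equation}
We now carry out this iteration in precision $u_r$, with the factors computed in precision $u_f$. Throughout the section we assume
\begin{equation}\label{eq:hyp}
8\ef\le\delta\le\ef^{1/3},\qquad\eta\le1/2,\qquad\er\le c_0\delta^4 .
\end{equation}

Under \eqref{eq:hyp} we have $\hat\delta=\delta$ and $\delta^2\le\sigma$. We implement line~\ref{line:solve} by $J$ plain refinement steps $z\leftarrow z+\Nhat_k^{-1}(g_{k-1}-N_kz)$ from $z=0$, where $J$ is the least integer with $(3\sigma)^J\le\delta^3/3$. To check the tolerance, scale so that $\mu_k=1$, drop the index $k$, and let $\cE=\|N^{1/2}(z-z^*)\|$. By the standard bounds for matrix-vector products and triangular solves \cite[Sec.~3.5 and Thm.~8.5]{higham}, the computed correction $w$ satisfies
\[
\Nhat w=N(z^*-z)+\phi,\qquad\|\phi\|\le c\er(\|z^*\|+\|z\|+\|w\|).
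\]
We have $\|z\|\le\|z^*\|+\cE/\delta$, and \eqref{eq:spec} gives $\|w\|\le2\cE/\delta+2\|\phi\|/\delta^2$. Thus $\phi$ and the error in adding $w$ to $z$ both have norm at most $c\er(\|z^*\|+\cE/\delta)$. By \eqref{eq:spec} again, an exact step multiplies $\cE$ by at most $2.5\sigma$. The new value of $\cE$ is therefore at most
\[
2.5\sigma\cE+c\er(\|z^*\|/\delta+\cE/\delta^2)\le3\sigma\cE+\delta^3\|z^*\|/4 .
\]
Initially $\cE\le\sqrt2\|z^*\|$, so after $J$ steps $\cE\le(\sqrt2/3+2/5)\delta^3\|z^*\|$. This gives $\|z-z^*\|\le\delta^2\|z^*\|$, as required.

\subsection{A single layer}
Suppose first that
\begin{equation}\label{eq:range}
\er\kappa_2(D)\le c_0\delta^2 .
\end{equation}
Let $x=A_D^\dagger b$, $y=D(b-Ax)$, $\cE_i=\|\Pi x_i-x\|$, and $Y=\er\|y\|/(\delta^2\dmin)$. The computed residual is $r=b-Ax_i+f$, where $\|f\|\le\varphi_i=c\er(\|b\|+\|x_i\|)$. The analysis of Section~\ref{sec:prec} applies with
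\[
e=A_D^\dagger r=x-\Pi x_i+A_D^\dagger f,\qquad\|e\|\le\cE_i'=\cE_i+\chi\varphi_i .
\]
The rounding errors satisfy
\begin{align*}
\|h_0\|&\le c\er\|Dr\|\le c\er(\|y\|+\dmax\cE_i'),\\
\|h_k\|&\le c\er(\|g_{k-1}\|+\mu_k\|z_k\|)\le c\er\dmax a_k\qquad(k\geq1).
\end{align*}
By \eqref{eq:range}, $h\le cY+cc_0(\cE_i'+a)$. Combining this with \eqref{eq:a},
\[
h\le cY+cc_0\sqrt n\,\cE_i',\qquad a\le c(\sqrt n\,\cE_i'+Y).
\]
Summing the $z_k$ and adding the result to $x_i$ causes an error of at most $u_r\|x_i\|+cKu_ra$. Since $K\le\kappa_2(D)$, this is at most $\varphi_i+cc_0\zeta a$. For small $c_0$, \eqref{eq:sweep} now gives
\begin{equation}\label{eq:rec}
\cE_{i+1}\le\eta\,\cE_i+c\chi\varphi_i+c\zeta Y,\qquad
\|x_{i+1}-x_i\|\le c(\sqrt n\,\cE_i'+Y).
\end{equation}
If $A$ has full rank, then $\|x_i\|\le\|x\|+\cE_i$, and rounding $x_{i+1}$ to precision $u$ adds at most $u(\|x\|+\cE_{i+1})$ to its error. Since $\er\chi\le c_0\eta$ and $u\le c_0$, the contraction factor stays below $3\eta/2$. We have proved the following.

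\begin{theorem}\label{thm:single}
Let $A$ have full column rank, let $\chi=\|A_D^\dagger\|$, and assume \eqref{eq:hyp} and \eqref{eq:range}. The computed iterates \eqref{eq:ir}, stored in precision $u$, satisfy
\[
\|x_i-x\|\le\left((3\eta/2)^i+cu\right)\|x\|+c\er\left(\chi(\|b\|+\|x\|)+\beta\chi^2\|y\|/\dmin\right).
\]
\end{theorem}

We also need a version for any rank, with the iterates kept in precision $u_r$. Choose a number of steps $s\le\lceil\log_2(1/\er)\rceil$ with $\eta^s\le\er$; the largest such value always qualifies. Let $\Sigma=\|b\|+\|x\|$. As $\|D^{1/2}(b-Ax)\|\le\|D^{1/2}b\|$, we have $\|y\|\le\dmax\|b\|$ and hence $Y\le\Sigma$. Suppose that $i<s$ and $\er\chi\|x_j\|\le\Sigma$ for all $j\le i$. Then \eqref{eq:rec} gives $\cE_j'\le c\Sigma$ for $j\le i$, and so $\|x_{i+1}\|\le cs\sqrt n\,\Sigma$. By \eqref{eq:hyp},
\[
\er\chi s\sqrt n\le(s\er^{1/2})\,c_0^{1/2}\delta^2\sqrt n\,\chi\le cc_0^{1/2},
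\]
so the supposition extends to $j=i+1$. By induction and \eqref{eq:rec},
\begin{equation}\label{eq:inner}
\|x_s\|\le cs\sqrt n\,\Sigma,\qquad\cE_s\le c\left(\er s\sqrt n\,\chi\Sigma+Y\right).
\end{equation}

\subsection{Arbitrary weights}
Theorem~\ref{thm:single} still ties $u_r$ to $\kappa_2(D)$, and a bound on $\|A_D^\dagger\|$ alone cannot remove this. If $A$ has rows $(1,1)$, $(1,1+\epsilon)$, $(0,1)$ and $D=\mathrm{diag}(\kappa,\kappa,1)$, the second component of the solution is $(\epsilon\kappa(b_2-b_1)+2b_3)/(2+\epsilon^2\kappa)$. Changing $\epsilon$ from $0$ to $1/\kappa$ changes it by order one, although $\|A_D^\dagger\|$ stays bounded. We therefore bring in the leading subproblems.

Fix $\Lambda\ge2$. Starting from $m_0=0$, let $\tau_\ell=d_{m_{\ell-1}+1}$ and let $m_\ell$ be the number of weights that are at least $\tau_\ell/\Lambda$. Rows $m_{\ell-1}+1,\dots,m_\ell$ form layer $\ell$. Since $\tau_{\ell+1}<\tau_\ell/\Lambda$, the number of layers satisfies
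\[
L\le\min(m,\,1+\log_\Lambda\kappa_2(D)).
\]
Let $A^{(\ell)}$, $D^{(\ell)}$, $b^{(\ell)}$ be the data in the first $m_\ell$ rows, and put
\[
X_\ell=(A^{(\ell)})^\dagger_{D^{(\ell)}},\qquad\chi_*=\max_\ell\|X_\ell\| .
\]
Then $\sqrt n\le\chi_*\le\chi_A$. The first inequality follows from $X_LA=I$ and $\|A\|_F\le1$. For the second, pad a right-hand side $v$ with zeros and let the weights after row $m_\ell$ tend to zero. The solutions have norm at most $\chi_A\|v\|$, and any limit point solves the leading subproblem, whose minimum norm solution is $X_\ell v$.

Algorithm~\ref{alg:layer} adds one layer at a time. As in recursive least squares, it replaces the earlier data by their fitted values. The heavy rows are then consistent, so their weights can be clipped. Layers of weights are also used in \cite{vy,bv}. We let $\Gamma$ be the largest power of two with $\er\Gamma\Lambda\le c_0\delta^2$, and assume
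\begin{equation}\label{eq:omega}
L\omega\le c_0,\qquad\text{where}\quad
\omega=\chi_*^2(\Gamma^{-1}+s\sqrt n\,\er)=O\big(\er\chi_*^2(\Lambda\delta^{-2}+s\sqrt n)\big).
\end{equation}
In particular $\Gamma\ge1$, and the clipped weights in every subproblem satisfy \eqref{eq:range}.

\begin{algorithm}[htbp]
\caption{Layered IR for WLS}\label{alg:layer}
\begin{algorithmic}[1]
\For{$\ell=1:L$}
\State $v=b^{(\ell)}$; if $\ell>1$, overwrite $v(1:m_{\ell-1})$ by $A^{(\ell-1)}x^{(\ell-1)}$ \hfill in precision $u_r$
\State Compute the factors $\Rhat_k$ for $A^{(\ell)}$ and $D^{(\ell)}_\nu$, with $\nu=\Gamma\tau_\ell$ \hfill in precision $u_f$
\State Get $x^{(\ell)}$ by $s$ steps of \eqref{eq:ir} on $(A^{(\ell)},D_\nu^{(\ell)},v)$ \hfill in precision $u_r$
\EndFor
\State Return $\hat x=x^{(L)}$ \hfill rounded to precision $u$
\end{algorithmic}
\end{algorithm}

We first compare the clipped and unclipped subproblems, dropping the superscript $\ell$. For any $v$, let $w=A_{D_\nu}^\dagger v$ and $y=D_\nu(v-Aw)$. Then $A^Ty=0$, so $X_\ell D^{-1}y=0$, and
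\begin{equation}\label{eq:clip}
w=X_\ell\big(v-(D_\nu^{-1}-D^{-1})y\big),\qquad\|D_\nu^{-1}-D^{-1}\|\le1/\nu .
\end{equation}
Since $\|y\|\le\nu\|v\|$, we get $\|A_{D_\nu}^\dagger\|\le2\chi_*$. Thus $\chi=2\chi_*$ is valid for every subproblem. The matrix $D_\nu(I-AA_{D_\nu}^\dagger)$ that maps $v$ to $y$ vanishes on the range of $A$ and is symmetric. Using its transpose gives the second of the bounds
\begin{equation}\label{eq:y}
\|y\|\le\nu\|v\|,\qquad\|y\|\le3\chi_*\|D_\nu v\| .
\end{equation}

Let $\bar x_\ell$ be the projection of the computed $x^{(\ell)}$ onto the row space of $A^{(\ell)}$. We show by induction that, for absolute constants $c_1,c_2$,
\begin{equation}\label{eq:ind}
\bar x_\ell=X_\ell(b^{(\ell)}+\Delta_\ell),\qquad\|\Delta_\ell\|\le c_1\ell\omega\|b\|,\qquad
\|x^{(\ell)}\|\le c_2s\sqrt n\,\chi_*\|b\| .
\end{equation}
We take $x^{(0)}=\bar x_0=0$ and $\Delta_0=0$, and pad vectors with zeros where needed. Assume \eqref{eq:ind} for $\ell-1$. The rounding error $f$ in forming $v$ has $\|f\|\le c\er\|x^{(\ell-1)}\|\le cc_2\omega\|b\|$. By \eqref{eq:omega}, both $\|f\|$ and $\|\Delta_{\ell-1}\|$ are at most $\|b\|$, and so $\|\bar x_{\ell-1}\|\le2\chi_*\|b\|$.

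The padded residual $b^{(\ell-1)}+\Delta_{\ell-1}-A^{(\ell-1)}\bar x_{\ell-1}$ is annihilated by $(A^{(\ell)})^TD^{(\ell)}$, hence by $X_\ell$. Therefore
\begin{equation}\label{eq:rls}
X_\ell v=X_\ell(b^{(\ell)}+\Delta_{\ell-1}+f).
\end{equation}
We can also write $v=A^{(\ell)}\bar x_{\ell-1}+r+f$, where $r$ is supported on layer $\ell$ and $\|r\|\le3\chi_*\|b\|$. Applying the second bound in \eqref{eq:y} to $r$ and the first to $f$,
\[
\|y\|/\nu\le9\chi_*^2\|b\|/\Gamma+\|f\|\le9\omega\|b\|+\|f\|\le2\|b\| .
\]
By \eqref{eq:clip} and \eqref{eq:rls}, the subproblem thus has $\Sigma=\|v\|+\|w\|\le9\chi_*\|b\|$. It also has $Y\le\er\Lambda\|y\|/(\delta^2\tau_\ell)\le\|y\|/\nu$. Now \eqref{eq:inner} gives the last bound in \eqref{eq:ind}, with a constant $c_2$ that does not depend on the previous step. It also gives $\|\bar x_\ell-w\|\le c(\omega\|b\|+\|f\|)$. Since $X_\ell A^{(\ell)}$ fixes $\bar x_\ell-w$, the identity in \eqref{eq:ind} holds with
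\[
\Delta_\ell=\Delta_{\ell-1}+f-(D_\nu^{-1}-D^{-1})y+A^{(\ell)}(\bar x_\ell-w).
\]
The three new terms have total norm at most $c(1+c_2)\omega\|b\|$. Fixing $c_2$, then $c_1$, and then $c_0$ completes the induction. At $\ell=L$ we obtain $x^{(L)}-x=A_D^\dagger\Delta_L$.

For the cost, each layer has at most $K_*=1+\log_\beta(\Gamma\Lambda)$ stages. The pass over the unscaled rows is shared by all layers. Row $i$ is processed separately for layer $\ell$ only if $\tau_\ell/\Lambda\le d_i<\Gamma\tau_\ell$, which holds for at most $2+\log_\Lambda\Gamma$ layers. This proves our main result on refinement.

\begin{theorem}\label{thm:layer}
Let $A$ have full column rank and let $D$ be positive diagonal, with the conventions of Section~\ref{sec:approach}. Assume \eqref{eq:hyp} with $\chi=2\chi_*$, choose $J$ and $s$ as above, and assume \eqref{eq:omega}. Then Algorithm~\ref{alg:layer} returns $\hat x$ with
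\begin{equation}\label{eq:final}
\|\hat x-x\|\le u\|x\|+O\big(Lm\,u_r(\Lambda\delta^{-2}+s\sqrt n)\,\chi_*^3\big)\|b\| ,
\end{equation}
where $L\le m$, $\chi_*\le\chi_A$, and the implied constant is absolute. The factorizations cost $O(mn^2(2+\log_\Lambda\Gamma)(1+\log_\beta u_f^{-2}))$ operations in precision $u_f$. The work in precision $u_r$ consists of $O(LsJK_*)$ triangular solves, vector operations, and products with $A$ or $A^T$.
\end{theorem}

Two choices of parameters are of interest. First take $\beta=\Lambda=2$ and $\delta=8\ef$, and let $u_r\le c_0u_f^4$. Then $su_r=O(u_f^2)$, and both $\eta$ and $L\omega$ are $O(\sqrt n\,m^2u_f^2\chi_A^2)$. Hence \emph{if $n^{1/4}mu_f\chi_A$ is below a small absolute constant, Theorem~\ref{thm:layer} applies to all $D$ at once}, and its error and cost bounds are uniform in $D$. For a given $D$, it is enough that this condition hold with $\chi_*$ in place of $\chi_A$. For $D=I$ we have $\chi_*=\|A^\dagger\|$, and recover the usual condition $u_f\kappa_2(A)\ll1$ up to dimension factors.

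Second, suppose that $m\chi_*=O(u_f^{-1/10})$ and $u_r=u_f^p$ for a fixed $p\ge4$. Take
\begin{equation}\label{eq:fast}
\delta=u_f^{1/2},\qquad u_f^{-1/2}\le\beta<2u_f^{-1/2},\qquad\Lambda=u_f^{-1}.
\end{equation}
Then $\sigma=O(u_f^{0.4})$ and $\eta=O(u_f^{0.3})$. For small $u_f$ the hypotheses hold, and $J$, $K_*$, and the least admissible $s$ are bounded in terms of $p$. The cost is $O(mn^2)$ operations in precision $u_f$ and $O(L)$ products and solves in precision $u_r$. The error is at most $u\|x\|+O(u_f^{p-2.3})\|b\|$.

\section{Lower Bounds}\label{sec:lower}
In this section we do not normalize or sort $A$, and rounding is to nearest in a binary format.

\subsection{Dependence of $\kappa_2(M_l^{-1}\Atld)$ on $D$}
For square $A$, the authors in \cite{ggst} observe that a preconditioner based on an approximation of $A$ can deteriorate with the conditioning of the weights. A similar effect shows that $\theta$ in \eqref{eq:old} is not an artifact of the analysis. For $\theta\ge1$ and $\epsilon\in\{0,u_f/4\}$, let
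\[
A_\epsilon=\begin{bmatrix}1&1+\epsilon\\1+\epsilon&(1+\epsilon)^2\\0&1\end{bmatrix},\qquad D=\mathrm{diag}(\theta,\theta,\theta^{-1}).
\]
Both matrices round to $A_0$ in precision $u_f$. The first two rows are parallel, so the WLS solution does not depend on $\theta$, and $\rho$ and $\kappa_\infty(A_\epsilon)$ are bounded by absolute constants.

Let $A=A_\epsilon$ be either matrix, let $A'$ be the other, and put $E=A'-A$. The off-diagonal blocks of $\Atld^{-1}\Atld'$ are $\alpha^{-1}PE$ and $-\alpha C^{-1}E^T$, where
\[
P=D-DAC^{-1}A^TD=\theta vv^T/\|v\|^2,\qquad v=(1+\epsilon,-1,0)^T .
\]
Since $\|v^TE\|\ge u_f/4$ and $\|v\|\le2$, we have $\|PE\|\ge\theta u_f/8$. The second column of $C^{-1}$ is $\theta(-1-\epsilon,1)^T$, so $\|EC^{-1}\|\ge\theta u_f/4$. Thus $\|\Atld^{-1}\Atld'\|\ge\theta u_f/8$ for every $\alpha$. For any nonsingular $M$,
\[
\kappa_2(M^{-1}\Atld)\,\kappa_2(M^{-1}\Atld')\ge\|\Atld^{-1}\Atld'\|\,\|(\Atld')^{-1}\Atld\|\ge(\theta u_f/8)^2 .
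\]
Consequently, \emph{if $M$ and $\alpha$ depend only on $D$ and the rounded matrix, then one of the two preconditioned matrices has condition number at least $\theta u_f/8$}.

\subsection{The number of accurate products}
Consider a deterministic method that knows $D$, $b$, and the real matrix $A$ rounded to precision $u_f$. It may request $q$ products $Av$ or $A^Tv$, chosen adaptively. These are returned with componentwise errors of at most $u_r|A||v|$ or $u_r|A^T||v|$. All its other computations are exact and free.

Let $n$ be a power of two with $q\le n$, and let $H$ be an $n\times n$ Hadamard matrix with entries $\pm1$. Put $\epsilon_1=u_f/(4\sqrt n)$, $\epsilon_2=u_r/(4\sqrt n)$, $w=4nu_f/u_r$, and $W=\mathrm{diag}(w^{-1},\dots,w^{-n})$. For lower triangular $E$ with $\|E\|_F\le\epsilon_1$, define
\begin{equation}\label{eq:family}
A_E=\begin{bmatrix}H\\(I+E)H\end{bmatrix},\qquad D=\begin{bmatrix}W&0\\0&W\end{bmatrix},\qquad b=\begin{bmatrix}-\mathbf 1\\\mathbf 1\end{bmatrix},
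\end{equation}
where $\mathbf 1$ is the vector of ones. Every $A_E$ rounds to $A_0$. With $S=I+W^{-1}E^TW$, the normal equations for a right-hand side with blocks $b_1,b_2$ read
\begin{equation}\label{eq:ne}
(I+S(I+E))Hx=b_1+Sb_2 .
\end{equation}
Since $\|S-I\|\le\epsilon_1\le1/8$, the singular values of $I+S(I+E)$ lie in $[1.7,2.3]$. The leading subproblems have the same form in the leading components of $Hx$. Hence $\|A_E\|\chi_*\le2$.

Answer every request with the exact product for $A_0$. Let $V$ be an orthonormal basis for the span of the vectors $Hv$ from the requests $Av$. Let $V'$ be one for the span of the lower halves of the vectors in the requests $A^Tv$. Together they have at most $q$ columns. Choose the lower triangular $E$ that maximizes $t=\operatorname{tr}E$ subject to
\[
\epsilon_1^{-2}\|E\|_F^2+\epsilon_2^{-2}\|EV\|_F^2+\epsilon_2^{-2}\|E^TV'\|_F^2\le1 .
\]
Each answer differs from the exact product for $A_E$ by at most $\sqrt n\,\epsilon_2\|v\|\le u_r\|v\|_1/4$. All entries of $A_E$ exceed $1/2$ in modulus, so the answers are valid for $A_E$ too. The method therefore returns the same vector for $A_0$ and $A_E$.

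The optimality condition for $E$ says that the lower triangular part of
\[
U=t\left(\epsilon_1^{-2}E+\epsilon_2^{-2}EVV^T+\epsilon_2^{-2}V'(V')^TE\right)
\]
is the identity, so $\det U=1$. The constraint gives $\|U\|\le2t/\epsilon_2$. Moreover, $U$ is within $t/\epsilon_1$ of a matrix of rank at most $q$. Multiplying the singular values, we get $1\le(2t/\epsilon_2)^q(t/\epsilon_1)^{n-q}$, that is,
\[
t\ge\epsilon_1\left(\frac{\epsilon_2}{2\epsilon_1}\right)^{q/n}\ge\frac{\epsilon_2}2 .
\]
It follows that $\mathbf 1^T(S-I)\mathbf 1\ge t-n\epsilon_1/w\ge t/2$. By \eqref{eq:ne}, the solution for $A_E$ has norm at least $t/(5n)$, whereas the solution for $A_0$ is zero. One of the two errors is at least $t/(10n)$, which proves the following.

\begin{theorem}\label{thm:lower}
Let $n$ be a power of two. For every deterministic method in the above model that uses $q\le n$ products, there are a problem \eqref{eq:family} and admissible errors in the products for which
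\[
\|\hat x-x\|\ge\frac{u_f}{40n^{3/2}}\left(\frac{u_r}{2u_f}\right)^{q/n}.
\]
This problem has $\|A\|\chi_*\le2$ and $\kappa_2(D)=(4nu_f/u_r)^{n-1}$.
\end{theorem}

For example, let $n^{3/2}\le u_f^{-1/10}$, $u\le u_f^2$, and $u_r=u_f^p$ with $p\ge4$ fixed and $u_f$ small. With the parameters \eqref{eq:fast}, these problems have $L=n$ layers, and Algorithm~\ref{alg:layer} reaches error $O(u_f^{3/2})$ with $O(L)$ products. By Theorem~\ref{thm:lower}, every deterministic method needs $\Omega(L)$ products for this accuracy. In this regime the product count is optimal up to a factor depending on $p$.

\section{Conclusion}
We have shown that the factor $\theta$ in \eqref{eq:old} can be removed by a preconditioner that lowers a clipping level and a shift together. Adding the rows in layers also removes the weights from the conditions on the refinement precision. The result is a mixed precision WLS solver with weight-independent error and cost bounds, provided that $n^{1/4}mu_f\chi_A\|A\|_F$ and $u_r/u_f^4$ are sufficiently small.

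Some questions remain. Theorem~\ref{thm:prec} covers large $u_f\chi$, but the rounding error analysis of Section~\ref{sec:ir} does not. We do not claim that the factor $\delta^{-2}\chi_*^3$ in \eqref{eq:final} is sharp. Our results are theoretical, and good practical choices of $\beta$, $\delta$, and $\Lambda$ will have to be found by experiment.

\end{document}
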